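# A SINGLE-SEED METHOD FOR NONSYMMETRIC SYSTEMS WITH MULTIPLE RIGHT-HAND SIDES AND ITS COMPLEXITY IN EXACT ARITHMETIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be any real nonsingular matrix of order $n$, and let $B$ have $s$ columns. We show that in exact arithmetic, given a lower bound for the smallest singular value of $A$, the system $AX=B$ can be solved to relative residual $\epsilon$ from a single seed. The cost is fewer than $2s$ products with $A$, plus the number of GMRES steps that solve the seed system to roughly $s$ times as many digits.

We also prove a converse for adaptive, randomized, transpose-free solvers that handle all orthogonal transforms of direct sums of copies of $A$. Let $N(t)$ be the number of ideal GMRES steps for tolerance $t$. If $\epsilon\le\min\{1/(14\operatorname{cond}A),1/(4ns)\}$ and $A$ is not nearly a multiple of the identity, the optimal number of products is within absolute constant factors of $s+N(\epsilon^s)$. If the minimal polynomial has degree $d\ge2$, the optimum is exactly $d+s-2$ for all sufficiently small $\epsilon>0$.

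The method also approximates the inverse of a matrix with $\nu$ nonzeros, to any accuracy, in $O(n\nu)$ exact arithmetic operations. These savings require high precision, and we show that this cannot be avoided for the product count.

**Key words.** nonsymmetric systems, multiple right-hand sides, seed method, ideal GMRES, matrix-vector complexity, sparse inversion, pseudospectra

**AMS subject classifications.** 65F10, 65Y20, 68Q25

## 1. Introduction

Our subject is the cost of solving

$$AX=B,\qquad B=[b_1,\dots,b_s],\tag{1}$$

where $A$ is real, nonsingular, and of order $n$, and the right-hand sides need not be related. We call $X$ an *$\epsilon$-solution* if $\|B-AX\|_F\le\epsilon\|B\|_F$. A *product* is one multiplication of a vector by $A$.

Simoncini and Gallopoulos [17] asked how the systems in (1) can share information, so that each costs less than it would alone. They wanted a method that uses little memory, avoids $A^T$, and if possible accepts the right-hand sides one at a time. Their algorithm MHGMRES runs GMRES on a seed system and reuses its subspace and residual polynomial. Its error estimate depends on how close the other residuals are to the seed subspace. This leaves open how much can be shared when the right-hand sides have nothing in common.

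We give an answer in terms of the ideal GMRES problem [13]. A *residual polynomial* is a real polynomial $p$ with $p(0)=1$. Put

$$N(t)=\min\{\deg p:\ p(0)=1,\ \|p(A)\|\le t\},$$

where $\|\cdot\|$ is the 2-norm. Then $N(t^k)\le kN(t)$. Also $N(t)\le d$, where $d$ is the degree of the minimal polynomial of $A$. Treating the systems separately gives a bound of about $sN(\epsilon)$ products. We replace it by about

$$s+N(\epsilon^s).\tag{2}$$

Thus *$s$ systems cost about as many products as one system solved to $s$ times as many digits*. In particular, an initial phase of stagnation is paid for only once. More precisely, in exact arithmetic and given a positive lower bound for $\sigma_{\min}(A)$, we obtain the following.

1. Two transpose-free algorithms attain (2) for every $A$ and $B$, with $\epsilon$ divided by a factor polynomial in $n$ and the resulting bound on the condition number (Theorems 3.3 and 3.4). They can use fewer products than unrestarted block GMRES by a factor of order $\sqrt n$.
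2. Consider the orthogonal transforms of direct sums of arbitrarily many copies of $A$. On this family, under the conditions stated in the abstract, no transpose-free solver improves on (2) by more than an absolute constant. If each solution is due before the next right-hand side arrives, essentially nothing can be shared (Theorem 4.1 and Corollary 4.3).
3. If $A$ has $\nu$ nonzeros, an $\epsilon$-solution takes $O((n+s)\nu)$ arithmetic operations for every $\epsilon>0$ (Theorem 4.4). For $\nu=O(n)$, approximating the whole inverse therefore takes $O(n^2)$ operations, which is the size of the output.

These results count operations on real numbers. The algorithms rely on cancellation of order $s\log(1/\epsilon)$ digits or more, and we claim no gain in bit complexity or in floating-point running time. Theorem 4.5 gives upper and lower bounds when the products are inexact.

Section 2 discusses earlier work. The algorithms and their error estimates are in §3, and the complexity results are in §4. Section 5 contains examples and §6 our conclusions. One probabilistic lemma is proved in the Appendix.

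## 2. Existing methods and bounds

**2.1. Block and seed methods.** After $k$ steps, block GMRES has spent $ks$ products and has minimized the residual over the span of $B,AB,\dots,A^{k-1}B$. Its residuals are described by matrix polynomials [18], a description that we use in §4. Its minimization property does not make it optimal for a given number of products, since those products could be spent on a deeper and narrower space.

Seed methods [17], [4] and recycling methods [15] project onto subspaces built for other right-hand sides. Embree, Henningsen, Jackson, and Morgan [11] reuse a GMRES polynomial, at the cost of one polynomial application per system. A seed that combines all the residuals was suggested by Smith; it is discussed in [17, §3.3] and set aside because it adds an artificial system. Our seed is also artificial, but the weights in the combination are powers of $A$.

**2.2. Complexity bounds.** For one right-hand side, Dereziński, Epperly, and Meyer [9] and Shamir [16] proved lower bounds for randomized solvers in terms of the condition number. Chen, Epperly, Mahoney, Meyer, and Urschel [5] showed that the transpose-free complexity for normal matrices with spectrum in a given set is the degree of a residual polynomial that is small on that set, up to a constant. As in §4, the order of the hard matrices may be large. Our Appendix adapts the simulation argument of Chewi et al. [6], in the form given in [16].

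For exact inversion of matrices with $O(n)$ nonzeros, Eberly et al. [10] and Casacuberta and Kyng [3] obtained exponents of roughly $2.28$ and $2.21$ over finite fields, using the matrix multiplication bounds then available. Theorem 4.4 reaches exponent $2$ over the reals by allowing an arbitrarily small error.

**2.3. Related ideas.** Our construction perturbs (1) into a Sylvester equation whose columns are coupled in a chain. The reduction of such equations to one polynomial system and a recurrence is classical; see Datta and Saad [8] and the marching methods of Bank and Rose [1]. The use of a small parameter to make a problem algebraically cheaper goes back to approximate bilinear algorithms [2]. Replacing many inversions by one recalls the batch techniques of Montgomery [14] and Fiat [12]. We know of no earlier use of these ideas to obtain (2) or Theorem 4.4.

## 3. Solving all systems from one Horner seed

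Throughout this section,

$$0<\epsilon\le1,\qquad 0<\sigma\le\sigma_{\min}(A),\qquad \kappa=\frac{\|A\|}{\sigma},\qquad \delta=\frac{\epsilon\sigma}{3},\qquad \beta=\frac{\|A\|}{\delta}=\frac{3\kappa}{\epsilon}\ge3 .$$

For a polynomial $F(z)=\sum_kz^kf_k$ with vector coefficients, we write $F(A)=\sum_kA^kf_k$.

**3.1. Description of the algorithms.** Define

$$Y(z)=\sum_{j=1}^s(z/\delta)^{j-1}b_j ,$$

and call $y=Y(A)$ the *Horner seed*. We arrange for the residual of each system after the first to be $-\delta$ times the computed solution of the preceding one. Only the first residual then has to be controlled.

**LEMMA 3.1.** *Let $t_s$ be any vector, and put*

$$t_{j-1}=\delta^{1-j}b_j+At_j,\qquad x_j=-\delta^{j-1}t_j,\qquad j=s,\dots,1.\tag{3}$$

*Then $t_0=y+A^st_s$. If $\|t_0\|\le\epsilon\|B\|_F/3$, then $X=[x_1,\dots,x_s]$ is an $\epsilon$-solution.*

*Proof.* The formula for $t_0$ follows by unrolling (3). The residuals are $r_j=b_j-Ax_j=\delta^{j-1}t_{j-1}$. Hence $r_1=t_0$, and for $1\le j<s$,

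$$r_{j+1}=-\delta x_j=-\delta A^{-1}(b_j-r_j).$$

Since $\delta\|A^{-1}\|\le\epsilon/3$, the matrix $R=[r_1,\dots,r_s]$ satisfies

$$\|R\|_F\le\|t_0\|+\tfrac{\epsilon}{3}\left(\|B\|_F+\|R\|_F\right)\le\tfrac{2\epsilon}{3}\|B\|_F+\tfrac13\|R\|_F.\qquad\square$$

There are two ways to make $t_0$ small. The first assumes that a residual polynomial $p$ of degree at most $m$, with $m\ge1$, is known to be small at $A$. We append $m$ coefficients to $Y$ so that the result is divisible by $p$, and evaluate it by Horner's rule. To *trim* $p$ means to delete its factors $1-z/\theta$ with $|\theta|<\sigma/2$.

**Algorithm** $X=\mathrm{HSPOLY}(A,B,p,m,\sigma,\epsilon)$

1. Trim $p$. Let $w$ be the Taylor polynomial of degree $s-1$ of $1/p$ at $0$.
2. Put $W=wY \bmod z^s$ and $F=pW=\sum_{k=0}^{m+s-1}z^kf_k$.
3. Set $t_{m+s-1}=f_{m+s-1}$.
4. For $k=m+s-2,\dots,1$, compute $t_k=f_k+At_{k+1}$.
5. Return $x_j=-\delta^{j-1}t_j$ for $j=1,\dots,s$.

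Each $f_k$ is a linear combination of the $b_j$ and can be formed when needed. Apart from $B$ and $X$, the algorithm stores $O(1)$ vectors of length $n$. It takes no inner products.

The second way requires no knowledge of $A$ beyond $\sigma$. Let $\mathcal K_m=\operatorname{span}\{y,Ay,\dots,A^{m-1}y\}$.

**Algorithm** $X=\mathrm{HSGMRES}(A,B,\sigma,\epsilon)$

1. Set $y_s=0$. Compute $y_{j-1}=\delta^{1-j}b_j+Ay_j$ for $j=s,\dots,1$, so that $y_0=y$.
2. For $m=1,2,\dots$, extend the Arnoldi process on $y$ to a basis of $\mathcal K_{m+s}$, and find $v\in\mathcal K_m$ minimizing $\|y-A^sv\|$. Stop when this norm is at most $\epsilon\|B\|_F/3$.
3. Return $x_j=\delta^{j-1}(A^{s-j}v-y_j)$ for $j=1,\dots,s$.

The Arnoldi relation expresses $Av,\dots,A^sv$ in the computed basis for every $v\in\mathcal K_m$. Hence neither the minimization nor line 3 needs further products. If the Krylov space becomes invariant, it is not extended further.

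**3.2. Error estimates.** Trimming controls the coefficients of $w$ without harming $p$.

**LEMMA 3.2.** *Trimming a residual polynomial $p$ of degree at most $m$ gives a residual polynomial and does not increase $\|p(A)v\|$ for any $v$. After trimming, the Taylor coefficients of $1/p$ satisfy $|w_i|\le(2m/\sigma)^i$.*

*Proof.* Conjugate roots are deleted together, so the result is real. If $|\theta|<\sigma/2$, then for all $v\in\mathbb C^n$,

$$\|(I-A/\theta)v\|\ge(\sigma/|\theta|-1)\|v\|\ge\|v\|.$$

This proves the first assertion. For the second, expand $1/p=\prod_l(1-z/\theta_l)^{-1}$. The coefficient of $z^i$ is a sum of at most $m^i$ products of $i$ reciprocal roots, and each reciprocal has modulus at most $2/\sigma$. □

**THEOREM 3.3.** *Suppose that either $p(A)=0$, or*

$$m\le1/\epsilon\quad\text{and}\quad\|p(A)\|\le\left(\frac{\epsilon}{14\kappa}\right)^s .$$

*Then, for every $B$, HSPOLY returns an $\epsilon$-solution with $m+s-2$ products.*

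*Proof.* The products are those of line 4. By Lemma 3.2, the hypothesis survives trimming. Since $pw\equiv1\pmod{z^s}$, we have $F\equiv Y\pmod{z^s}$. Thus $f_{j-1}=\delta^{1-j}b_j$ for $1\le j\le s$, and the computed vectors satisfy (3) with

$$t_0=F(A)=p(A)W(A).$$

If $p(A)=0$, Lemma 3.1 finishes the proof.

Otherwise, $m\le1/\epsilon$ gives $|w_i|\le(2/3)^i\delta^{-i}$. The coefficient of $z^k$ in $W$ is $\sum_{i=0}^kw_i\delta^{i-k}b_{k-i+1}$, and its norm is at most $3\delta^{-k}\|B\|_F$. Therefore

$$\|W(A)\|\le3\|B\|_F\sum_{k=0}^{s-1}\beta^k\le\tfrac92\beta^{s-1}\|B\|_F .$$

Also $\|p(A)\|\le(3/(14\beta))^s\le\frac3{14}\beta^{-s}$. It follows that $\|t_0\|\le\|B\|_F/\beta\le\epsilon\|B\|_F/3$, and Lemma 3.1 applies. □

**THEOREM 3.4.** *Suppose that $m\ge1$ steps of ordinary GMRES for $Ax=y$, started from zero, give a residual of norm at most*

$$\left(\frac{\epsilon}{9m\kappa^2}\right)^s\|y\| .$$

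*Then HSGMRES returns an $\epsilon$-solution with at most $m+2s-2$ products. In particular, it never needs more than $d+2s-2$.*

*Proof.* The vectors $t_j=y_j-A^{s-j}v$ satisfy (3), with $t_0=y-A^sv$. By Lemma 3.1, the output is an $\epsilon$-solution whenever the stopping test holds.

Let $p$ be the trimmed GMRES polynomial, and let $w$ be the Taylor polynomial of degree $s-1$ of $1/p$. Then $pw=1-z^sq$ with $\deg q\le m-1$. The candidate $v=q(A)y\in\mathcal K_m$ has $y-A^sv=w(A)p(A)y$. Summing geometric series gives

$$\|w(A)\|\le2(2m\kappa)^{s-1},\qquad\|y\|\le\tfrac32\beta^{s-1}\|B\|_F .$$

Consequently,

$$\|y-A^sv\|\le3\left(\frac{6m\kappa^2}{\epsilon}\right)^{s-1}\left(\frac{\epsilon}{9m\kappa^2}\right)^s\|B\|_F\le\frac{\epsilon}{3}\|B\|_F .$$

The test therefore holds by step $m$. Line 1 takes $s-1$ products, and the Arnoldi process takes at most $m+s-1$. Finally, the GMRES residual vanishes for $m=d$. □

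## 4. Complexity results

In §§4.1 and 4.3 we take $\sigma=\sigma_{\min}(A)$, so that $\kappa$ is the condition number.

**4.1. The optimal number of products.** A lower bound needs a family of inputs, since a solver designed for a single matrix could contain its inverse. We use

$$\mathcal F(A)=\{U(I_\mu\otimes A)U^T:\ \mu\ge1,\ U\text{ orthogonal of order }n\mu\}.$$

Every member $M$ satisfies $\|p(M)\|=\|p(A)\|$ for all polynomials $p$. It also has the same spectrum, pseudospectra, field of values, and condition number as $A$. Any convergence guarantee expressed through these data must therefore hold on all of $\mathcal F(A)$.

A *solver* knows $A$ and $\mu$, receives $B\in\mathbb R^{n\mu\times s}$, and accesses $M$ only through products $v\mapsto Mv$. It may choose its vectors by arbitrary measurable rules, adaptively and at random. Its memory and other computation are unlimited.

Let $K_s(\epsilon)$ be the least $K$ for which some solver uses at most $K$ products and, for every $M\in\mathcal F(A)$ and every $B$, returns an $\epsilon$-solution of $MX=B$ with probability at least $2/3$. A solver is *sequential* if it must return $x_j$ before receiving $b_{j+1}$.

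**THEOREM 4.1.** *Put $\epsilon_-=\epsilon/(14\kappa)$ and $\epsilon_+=2\epsilon\sqrt{ns}$, where $\epsilon\ge0$.*

(a) *If $0<\epsilon\le1/n$, then $K_s(\epsilon)\le N(\epsilon_-^s)+s-2$.*

(b) *$K_s(\epsilon)\ge N(\epsilon_+^s)-s$.*

(c) *If $N(\epsilon_+)\ge2$, then $K_s(\epsilon)\ge N(\epsilon_+)+s-2$.*

(d) *A sequential solver with the same guarantee needs at least $s(N(\epsilon_+)-1)$ products.*

The lower bounds use the following lemma, proved in the Appendix. It extracts a recurrence with fixed coefficients from an arbitrary solver, without increasing the number of products.

**LEMMA 4.2.** *Suppose that a solver meets the above guarantee with $K$ products. Then there is a real $s\times s$ matrix polynomial*

$$P(z)=I-zD-z^2Q(I-zT)^{-1}H,\tag{4}$$

*with $D,Q,H$ constant and $T$ strictly upper triangular of order $K$, such that*

$$\sum_{i,j}\|P_{ij}(A)\|^2\le\epsilon_+^2 .\tag{5}$$

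*If the solver is sequential, we may also require $\sum_j\deg P_{jj}\le K+s$.*

*Proof of Theorem 4.1.* For (a), apply Theorem 3.3 to $M$ with $m=N(\epsilon_-^s)$, noting that $1\le m\le n\le1/\epsilon$.

For (b), take $P$ from Lemma 4.2 and put $f=\det P$. Since $\det(I-zT)=1$, the Schur complement formula gives

$$f(z)=\det\left(I-z\begin{bmatrix}D&Q\\H&T\end{bmatrix}\right).$$

Hence $f$ is a residual polynomial of degree at most $K+s$. Expand $\det P$ over permutations and evaluate at $A$. The inequality of arithmetic and geometric means, the Cauchy–Schwarz inequality, and (5) yield

$$\|f(A)\|\le\prod_{j}\sum_{i}\|P_{ij}(A)\|\le\Big(\frac1s\sum_{i,j}\|P_{ij}(A)\|\Big)^s\le\epsilon_+^s .$$

Thus $N(\epsilon_+^s)\le K+s$.

For (c), choose a unit vector $c\in\mathbb R^s$ orthogonal to the first $\min\{K,s-1\}$ columns of $Q$. Then $p=c^TPc$ is a residual polynomial, and $\|p(A)\|\le\epsilon_+$ by (5). The $(k,l)$ entry of $(I-zT)^{-1}$ vanishes for $l<k$ and otherwise has degree at most $l-k$. Only entries with $k\ge s$ contribute to $p$. It follows that

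$$N(\epsilon_+)\le\deg p\le\max\{1,K-s+2\},$$

which proves (c).

For (d), each $P_{jj}$ is a residual polynomial with $\|P_{jj}(A)\|\le\epsilon_+$. Hence $sN(\epsilon_+)\le K+s$. □

**COROLLARY 4.3.** (i) *Let $0<\epsilon\le\min\{1/(14\kappa),1/(4ns)\}$, and suppose that $\|I-\alpha A\|>\sqrt\epsilon$ for all real $\alpha$. Then*

$$\tfrac15\big(s+N(\epsilon^s)\big)\le K_s(\epsilon)\le2\big(s+N(\epsilon^s)\big).$$

(ii) *If $d\ge2$, then $K_s(\epsilon)=d+s-2$ for all sufficiently small $\epsilon>0$, with a threshold depending on $A$ and $s$. In contrast, $K_s(0)=s(d-1)$.*

*Proof.* (i) We have $\epsilon_-\ge\epsilon^2$, so $N(\epsilon_-^s)\le2N(\epsilon^s)$, and (a) gives the upper bound. We also have $\epsilon_+\le\sqrt\epsilon$. Hence $N(\epsilon_+)\ge2$, and (c) gives $K_s(\epsilon)\ge s$. By (b),

$$N(\epsilon^s)\le2N(\epsilon_+^s)\le2(K_s(\epsilon)+s)\le4K_s(\epsilon).$$

(ii) The values at $A$ of residual polynomials of degree less than $d$ form a closed affine set that does not contain zero. Thus $N(t)=d$ for all small $t$, and the bounds (a) and (c) coincide.

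If $\epsilon=0$, then (5) shows that the minimal polynomial divides every entry of $P$. Its $s$th power therefore divides the nonzero polynomial $\det P$, so $sd\le K+s$. Conversely, $A^{-1}$ is a polynomial in $A$ of degree $d-1$, which can be applied to each column. □

Part (ii) shows that the perturbation by $\delta$ is essential. Each additional exact solution costs $d-1$ products, while each additional solution of arbitrarily high accuracy costs one.

**4.2. Arithmetic cost for sparse matrices.** We now count all operations, including those on scalars.

**THEOREM 4.4.** *Let $A$ be real and nonsingular, of order $n$, with $\nu$ nonzero entries. Given $A$, $B$, a tolerance $0<\epsilon\le1$, and any $0<\lambda\le\sigma_{\min}(A)^2$, a deterministic algorithm computes an $\epsilon$-solution with $O((n+s)\nu)$ exact additions, subtractions, multiplications, divisions, and zero tests. The implied constant is absolute. In particular, $A^{-1}$ can be approximated to any prescribed accuracy with $O(n\nu)$ such operations.*

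*Proof.* Put $S=AA^T$, which is never formed. If $X'$ is an $\epsilon$-solution of $SX'=B$, then $A^TX'$ is an $\epsilon$-solution of (1). We apply Lemma 3.1 to $S$, with $\delta=\epsilon\lambda/3$.

1. Form $y=Y(S)$ by Horner's rule, using $s-1$ products with $S$.
2. Run conjugate gradients on $Sx=y$ from zero. It terminates after at most $n$ steps, with a residual polynomial $p$ such that $p(S)y=0$. Running the same recurrences on coefficient vectors gives $p$ in $O(n^2)$ operations.
3. Compute $w=1/p \bmod z^s$ and the polynomial $q$ defined by $pw=1-z^sq$. This takes $O(ns)$ operations, and $\deg q<n$.
4. Form $t_s=-q(S)y$ by Horner's rule. Then run (3) with $S$ in place of $A$ to obtain $X'$.

We have $t_0=y-S^sq(S)y=w(S)p(S)y=0$, so $X'$ is an $\epsilon$-solution. There are at most $2(n+s)$ products with $S$, a further $s$ products with $A^T$, and $O(n(n+s))$ other operations. Since $\nu\ge n$, the bound follows. For the inverse, take $B=I$. □

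The count does not depend on $\lambda$, so a crude bound is enough. For integer matrices one can take $\lambda=\|A\|_F^{-2(n-1)}$, because $\det S\ge1$. The algorithm uses no rounding or digit extraction. For $s\le n$, its cost has the same order as the classical finite-termination bound for conjugate gradients on a single system.

**4.3. Inexact products.** Suppose now that each product returns $Mv+e$, where $e$ is arbitrary subject to $\|e\|\le u\|v\|$. All other operations remain exact. The ideal GMRES problem is then replaced by the approximation problem that appears in [17, Thm. 3.2]. Define

$$\Lambda_\eta=\{z\in\mathbb C:\sigma_{\min}(zI-A)\le\eta\},\qquad\varphi_{m,\eta}=\min_{\deg p\le m,\ p(0)=1}\ \max_{z\in\Lambda_\eta}|p(z)|,$$

and let $L_\eta$ be the length of the boundary of $\Lambda_\eta$. We use the standard fact that $\Lambda_\eta$ consists of the eigenvalues of the matrices $A+E$ with $E$ complex and $\|E\|\le\eta$ [19].

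**THEOREM 4.5.** *Let $0<\epsilon\le1$.*

(a) *Suppose that $1\le m\le1/\epsilon$, $0<\eta\le\epsilon\sigma/3$, $u\le\eta/(2\sqrt{m+s})$, and*

$$\frac{L_\eta}{\pi\eta}\,\varphi_{m,\eta}\le\left(\frac{\epsilon}{84\kappa}\right)^s .$$

*Then $m+s-2$ inexact products give an $\epsilon$-solution for every $M\in\mathcal F(A)$ and every $B$.*

(b) *Let $0<u\le\epsilon\sigma/2$. Suppose that a solver with $K$ inexact products returns an $\epsilon$-solution with probability at least $2/3$, for every $M\in\mathcal F(A)$, every $B$, and all admissible errors. Then, with $k=K+s$,*

$$\varphi_{k,u}\le(k+1)\left(6\epsilon\sqrt{ns(k+1)}\right)^s .$$

*Proof.* (a) Run HSPOLY with a polynomial $p$ attaining $\varphi_{m,\eta}$ and with parameters $\sigma/2$ and $\epsilon/2$. Maintain an orthonormal basis $q_1,q_2,\dots$ of the span of the vectors to be multiplied. Request products only for new basis vectors, and obtain the others by linearity.

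Let $e_i$ be the error in the product with $q_i$. The run is then an exact run for $M+E$, where

$$E=\sum_ie_iq_i^T,\qquad\|E\|\le u\sqrt{m+s}\le\eta/2 .$$

We have $\sigma_{\min}(M+E)\ge\sigma/2$ and $\|M+E\|/(\sigma/2)\le3\kappa$. The spectrum of $M+E$ lies in the interior of $\Lambda_\eta$, and its resolvent has norm at most $2/\eta$ on the boundary. Cauchy's integral gives $\|p(M+E)\|\le L_\eta\varphi_{m,\eta}/(\pi\eta)$.

By Theorem 3.3, $X$ is an $(\epsilon/2)$-solution for $M+E$. In particular, $\|X\|_F\le3\|B\|_F/\sigma$. Hence $\|EX\|_F\le\epsilon\|B\|_F/2$, and $X$ is an $\epsilon$-solution for $M$.

(b) Choose $z_0,\dots,z_k\in\Lambda_u$ maximizing the modulus of their Vandermonde determinant. Their Lagrange basis polynomials are bounded by $1$ on $\Lambda_u$. Thus, whenever $\deg f\le k$,

$$\max_{\Lambda_u}|f|\le(k+1)\max_i|f(z_i)|.\tag{6}$$

For each $i$, choose $E_i$ with $\|E_i\|\le u$ such that $z_i$ is an eigenvalue of $A+E_i$. Put

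$$A'=\bigoplus_{i=0}^k\begin{bmatrix}A+\operatorname{Re}E_i&-\operatorname{Im}E_i\\ \operatorname{Im}E_i&A+\operatorname{Re}E_i\end{bmatrix}.$$

This real matrix has order $2n(k+1)$ and has every $z_i$ as an eigenvalue. It lies within $u$ of a direct sum of copies of $A$, so it is nonsingular.

Exact products with $M'\in\mathcal F(A')$ are admissible inexact products with the corresponding $M\in\mathcal F(A)$. An $\epsilon$-solution for $M$ has norm at most $2\|B\|_F/\sigma$, so it is a $2\epsilon$-solution for $M'$. Theorem 4.1(b), applied to $A'$, now gives a residual polynomial $f$ of degree at most $k$ with

$$\max_i|f(z_i)|\le\|f(A')\|\le\left(4\epsilon\sqrt{2ns(k+1)}\right)^s .$$

Combining this with (6) proves the claim. □

## 5. Examples

The following examples are analytical; we report no numerical experiments.

*An advection operator.* Let $J$ be the lower shift of order $d$, and take

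$$A=I_s\otimes(I-J),\qquad b_j=e_j\otimes e_1 ,$$

where $e_j$ now denotes a coordinate vector. This is the upwind discretization of a first derivative along $s$ parallel grid lines, and $\sigma=1/d$ is admissible. Block GMRES decouples into $s$ copies of GMRES.

If $p$ is a residual polynomial of degree $k<d$, then $p(I-J)e_1$ has at most $k+1$ nonzero entries, and they sum to $p(0)=1$. Its norm is therefore at least $1/\sqrt d$. For $0<\epsilon<1/\sqrt d$, GMRES and block GMRES must take $d$ steps. Since $(I-A)^d=0$, Theorems 3.3 and 3.4 give the remaining entries of Table 1.

TABLE 1. *Products needed for the advection example in exact arithmetic.*

| Method | General $s$, $d$ | $s=d=\sqrt n$ |
|---|---|---|
| GMRES on each system | $sd$ | $n$ |
| Unrestarted block GMRES | $sd$ | $n$ |
| HSGMRES | at most $d+2s-2$ | fewer than $3\sqrt n$ |
| HSPOLY | $d+s-2$ | fewer than $2\sqrt n$ |

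The last two rows hold for every $B$, and after any orthogonal change of basis.

*Nonnormal diagonalizable matrices.* Let $A$ have an eigenvector matrix with condition number $\chi$. Let $N_0(t)$ be the least degree of a residual polynomial bounded by $t$ on the spectrum. Then $N_0(t)\le N(t)\le N_0(t/\chi)$.

If $s\ge\log\chi/\log(1/\epsilon)$, it follows that $N(\epsilon^s)\le2N_0(\epsilon^s)$. Under the hypotheses of Corollary 4.3(i),

$$\tfrac15\big(s+N_0(\epsilon^s)\big)\le K_s(\epsilon)\le4\big(s+N_0(\epsilon^s)\big).$$

In this range the eigenvalues alone determine the optimal cost up to a constant, even when $\chi$ is exponentially large in $s$.

*The need for precision.* Let $A$ be the cyclic shift of order $s$, so that $n=d=s$ and $\kappa=1$. With exact products, HSPOLY needs $2s-2$ of them on $\mathcal F(A)$.

For $u\le1$, the set $\Lambda_u$ is a union of discs about the $s$th roots of unity, and it contains $\{z:|z^s-1|\le u\}$. Averaging a residual polynomial over rotations by these roots gives a polynomial in $z^s$ without increasing its maximum on $\Lambda_u$. Bernstein's growth inequality for a disc [7] then gives $\varphi_{k,u}\ge u^{\lfloor k/s\rfloor}$.

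Suppose that a solver succeeds on $\mathcal F(A)$ with $3s$ inexact products, where $0<u\le\epsilon/2$. Theorem 4.5(b) implies

$$u^4\le(4s+1)\left(14\,\epsilon s^{3/2}\right)^s .$$

For $\epsilon\le(14s^{3/2})^{-2}$, any such solver therefore needs products accurate to $\Omega(s\log(1/\epsilon))$ digits.

## 6. Conclusions

In exact arithmetic, right-hand sides with nothing in common can share nearly all the work of an iterative solver. On the family $\mathcal F(A)$, and under the hypotheses of Corollary 4.3(i), the optimal number of products per system is of order $1+N(\epsilon^s)/s$. Sharing thus pays to the extent that ideal GMRES converges superlinearly. One seed attains this cost, provided the right-hand sides are available together. The same construction approximates the inverse of a matrix with $O(n)$ nonzeros in $O(n^2)$ arithmetic operations.

Our lower bounds use matrices with large multiplicities and exclude products with the transpose. They do not determine the optimum for orthogonal transforms of $A$ alone. It also remains to be seen whether a floating-point implementation, with extended precision confined to the small projected problems, can make the savings useful in practice.

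## Appendix

*Proof of Lemma 4.2.* Put $\mathbf A=I_\mu\otimes A$, with $\mu$ large. Let $g_1,\dots,g_s$ be independent standard Gaussian vectors in $\mathbb R^{n\mu}$, and let $U$ be an independent Haar orthogonal matrix. Give the solver

$$M=U\mathbf AU^T,\qquad b_j=Ug_j .$$

By averaging, we may fix its internal randomness so that it succeeds on this distribution with probability at least $2/3$. We may assume that it requests exactly $K$ products, with vectors $v_1,\dots,v_K$. Write $\hat v=U^Tv$.

*Step 1: new directions are independent of the right-hand sides.* Condition on all the $g_j$, and reveal $U$ gradually on a growing subspace $\mathcal L$, initially zero.

- When $b_j$ arrives, reveal $Ug_j$ and add $g_j$ to $\mathcal L$.
- When the solver names a query or output vector $v$, reveal $\hat v$ and add it to $\mathcal L$.
- If $v$ is a query, also reveal $U\mathbf A\hat v=Mv$ and add $\mathbf A\hat v$ to $\mathcal L$.

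Each revelation evaluates $U$ or $U^T$ at a vector determined by the past. By invariance of Haar measure, the restriction of $U$ to $\mathcal L^\perp$ remains, conditionally on the past, a uniformly random isometry onto $(U\mathcal L)^\perp$.

A named vector therefore has the form $\hat v=\ell+\gamma\xi$. Here $\ell\in\mathcal L$ and $\gamma\ge0$ are determined by the past, and $\xi$ is conditionally uniform on the unit sphere of $\mathcal L^\perp$. If $\gamma=0$, draw $\xi$ independently.

Multiply $\xi$ by an independent chi variable with $\dim\mathcal L^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal L$. The result $a$ is a standard Gaussian vector independent of the past, and $\hat v\in\mathcal L+\operatorname{span}\{a\}$. We include $a$ in the history, which reveals nothing about $U$ beyond $\hat v$.

This produces vectors $a_1,\dots,a_{K+s}$ that are jointly independent of the $g_j$. By induction, each $\hat v_k$ and each $\hat x_j$ is a linear combination of these vectors, of the $g_i$ that have already arrived, and of the earlier products $\mathbf A\hat v_l$.

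*Step 2: removing the new directions.* Regard vectors in $\mathbb R^{n\mu}$ as $n\times\mu$ arrays, so that $\mathbf A$ acts as left multiplication by $A$. Put $\mu'=\mu-n(K+s)$. Choose a $\mu\times\mu'$ matrix $Z$ with orthonormal columns, depending only on the $a_l$, such that $a_lZ=0$ for all $l$.

Right multiplication by $Z$ commutes with left multiplication by $A$ and does not increase norms. By Step 1, for almost every outcome there are real coefficients such that

$$\hat v_kZ=\sum_iQ_{ik}\,g_iZ+\sum_{l<k}T_{lk}\,A\hat v_lZ,\qquad \hat x_jZ=\sum_iD_{ij}\,g_iZ+\sum_lH_{lj}\,A\hat v_lZ .$$

Eliminating the $\hat v_kZ$ gives

$$(g_j-A\hat x_j)Z=\sum_iP_{ij}(A)\,g_iZ,$$

with $P$ as in (4). Stack the arrays $g_iZ$ into a matrix $\Gamma$ of size $ns\times\mu'$, where $\mu'\ge ns$. Whatever the coefficients are,

$$\|B-MX\|_F\ge\sigma_{\min}(\Gamma)\Big(\sum_{i,j}\|P_{ij}(A)\|_F^2\Big)^{1/2}.\tag{7}$$

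*Step 3: selecting an outcome.* Since $Z$ is independent of the $g_i$, the matrix $\Gamma$ is standard Gaussian. As $\mu\to\infty$, the law of large numbers gives

$$\Gamma\Gamma^T/\mu\to I,\qquad\|B\|_F^2/\mu\to ns$$

in probability. For large $\mu$, the inequality $\|B\|_F\le2\sqrt{ns}\,\sigma_{\min}(\Gamma)$ therefore holds with probability greater than $1/2$. With positive probability it holds and the solver also succeeds. For such an outcome, (7) implies (5).

Finally, suppose that the solver is sequential. In the selected outcome, let $k_j$ be the number of products made between the arrival of $b_j$ and the output of $x_j$. By Step 1, we can take $Q_{jk}=0$ for products made before that arrival, and $H_{lj}=0$ for products made after that output. Since $T$ is strictly upper triangular, only those $k_j$ products contribute to $P_{jj}$ in (4). Hence $\deg P_{jj}\le k_j+1$. Summing over $j$ and using $\sum_jk_j\le K$ completes the proof. □
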